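\documentclass[10pt,letterpaper,oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,lmodern,microtype,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\overline{y}}
\newcommand{\Uf}{U_{\mathrm f}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}

\title[The Price of Drift-Diffusion Coupling]{The Price of Drift-Diffusion Coupling:\\ Condition-Number Lower Bounds\\ for Particle Swarm Optimization}
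\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In particle swarm optimization (PSO), one coefficient sets both the drift toward a best position and the noise around it. Hoffmann, Kim and Teegavarapu showed that known convergence guarantees for a regularized model survive this coupling, but only for very small coefficients. We prove lower bounds for the classical discrete algorithm with constant parameters and exact best positions, without a stagnation assumption. First, we stretch a three-well objective along the diagonal to condition number $Q$ and start $N$ particles at rest in its two outer wells, in dimension $C\log(NQ)\le d\le Q/C$. Every inertia $m\in[0,1]$ and all coefficients $c_1,c_2$ then need order $Q$ iterations to reach the middle well, whereas one iteration suffices without the coupling. The time is exponential in $d$ unless $c_1+c_2=O((1-m)/Q+1/Q^2)$. The order $Q$ and this coefficient range are both sharp. Second, for fixed $d\ge3$, $N$, $m\in(0,1)$, $c_2>0$ and any initial law, reaching accuracy $\varepsilon$ on smooth strongly convex objectives of condition number $O(Q)$ takes $\Omega(Q\log(1/\varepsilon)/\log^3Q)$ iterations in the worst case.
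\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Systems of interacting particles are a common tool for minimizing a function $J:\R^d\to\R$ whose derivatives are not available. Each particle is drawn toward good positions found by the ensemble, and is randomly perturbed so that it also finds new ones. In \emph{consensus-based optimization} (CBO) \cite{PTTM}, the strengths of these two effects are separate parameters. In \emph{particle swarm optimization} (PSO) \cite{KE,SE} they are not. The attraction toward the personal or global best is multiplied, coordinate by coordinate, by a uniform random number in $[0,c_1]$ or $[0,c_2]$, so the noise is a fixed multiple of the drift.

Hoffmann, Kim and Teegavarapu \cite{HKT} asked what this \emph{drift-diffusion coupling} does to the convergence theory of CBO. They proved that the mean-field guarantee of \cite{HQR} still applies for some coupled coefficients. These coefficients are very small, and their range vanishes in the limits that recover PSO. Since the conditions in question are only sufficient, this does not tell us whether the coupling harms the algorithm itself, or how good a guarantee for classical PSO could be. We show that the coupling has a real cost, measured by the condition number $Q$ of an objective whose flat direction is the diagonal of $\R^d$. Our results concern the discrete algorithm with constant inertia $m$, constant coefficients and $N$ particles.
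\begin{enumerate}
\item \emph{All parameters, three wells} (Theorem~\ref{thm:wells}). Let $C\log(NQ)\le d\le Q/C$, and start the swarm at rest in the outer two of three collinear wells. Without the coupling, the middle well can be reached in one iteration. With it, the best choice of $m\in[0,1]$ and $c_1,c_2\ge0$ needs $\Theta(Q)$ iterations. The largest value of $c_1+c_2$ that can avoid a time exponential in $d$ is of order $(1-m)/Q+1/Q^2$.
\item \emph{A convex quadratic} (Theorem~\ref{thm:quadratic}). Fix $d\ge3$ and $m\in(0,1)$. A swarm started at rest in the valley, on one side of the minimizer, needs $\Omega(Q/(N^2\log^3Q))$ iterations to reduce the error by a fixed factor, uniformly over $0\le c_1\le c_2$.
\item \emph{Any initial law} (Theorem~\ref{thm:worst}). Fix $d\ge3$, $N$, $m\in(0,1)$ and $c_2>0$. On smooth strongly convex objectives of condition number at most $3Q$, accuracy $\varepsilon$ takes $\Omega(Q\log(1/\varepsilon)/\log^3Q)$ iterations in the worst case. Thus fixed inertia does not give PSO the $\sqrt Q$ dependence of accelerated gradient methods.
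\end{enumerate}

Three lines of earlier work are relevant. The first gives conditions for stability or convergence. It includes the analysis of a particle with frozen best positions \cite{CK,Poli} and the regularized mean-field theory \cite{GP,HQR,HKT}. More recently, \cite{BHK} treats a discrete memoryless model with a noise floor, and \cite{BDY} derives a small-step limit with exact best positions and additive noise. In both, the noise is a free parameter. The second line shows that small swarms can stall at non-optimal points \cite{LW,RSW}, a phenomenon that already occurs for the sphere function. The third, and closest, concerns conditioning. Hansen et al.\ \cite{HRMSA} found experimentally that the cost of PSO on rotated ill-conditioned functions grows roughly in proportion to the condition number, and attributed this to the coordinatewise randomness. Result (2) proves a lower bound of that order, up to logarithms, for one rotated ellipsoid. Such bounds are known for the $(1+1)$ evolution strategy \cite{Jag,MFSA}, which samples an isotropic Gaussian around its best point. That structure is absent in PSO, where a step depends on momentum and memory and may even be deterministic. We know of no earlier lower bound for PSO of order $Q$, or nearly $Q$, and of no earlier separation in $Q$ between coupled and uncoupled swarms.

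Some of our tools are classical. The trigonometric martingale of Section~\ref{sec3} comes from proofs of the martingale central limit theorem \cite{HH}, and the tradeoff between time and precision found there resembles the uncertainty relation of \cite{BS}. Theorem~\ref{thm:worst} hides the minimizer in nested sets, in the manner of \cite{NY}, and counts outcomes of comparisons, as in \cite{TG}.

Section~\ref{sec2} sets up the models. Section~\ref{sec3} treats three-well objectives and Section~\ref{sec4} strongly convex ones. Section~\ref{sec5} compares the bounds with the ranges of \cite{HKT} and lists what they do not cover, and Section~\ref{sec6} concludes.

\section{Methods}\label{sec2}

\subsection{Models}
Let $m\in[0,1]$, $\gamma:=1-m$ and $c_1,c_2\ge0$. PSO is the recursion
\begin{equation}\label{eq:pso}
\begin{split}
v_i^{n+1}&=mv_i^n+c_1R_{1,i}^n(y_i^n-x_i^n)+c_2R_{2,i}^n(\g^n-x_i^n),\\
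x_i^{n+1}&=x_i^n+v_i^{n+1},\qquad i=1,\dots,N,
\end{split}
\end{equation}
where the $R_{l,i}^n$ are diagonal matrices whose diagonal entries are uniform on $[0,1]$, independent of each other and of the initial data. The original algorithm has $m=1$. We use the standard selection rules. The personal best starts at $y_i^0=x_i^0$ and is replaced by $x_i^{n+1}$ if $J(x_i^{n+1})<J(y_i^n)$. The global best $\g^0$ is the best initial position, and $\g^n$ is replaced by the best of the $x_i^{n+1}$ if that point is strictly better. Ties between particles go to the lowest index. The swarm starts \emph{at rest} if all $v_i^0=0$, and we then put $x_i^{-1}=x_i^0$ and $\g^{-1}=\g^0$.

The \emph{uncoupled} algorithm replaces $c_lR_{l,i}^n$ by $\lambda_l\Id+\sqrt3\,\sigma_l(2R_{l,i}^n-\Id)$, with free drift strengths $\lambda_l$ and noise strengths $\sigma_l$. It reduces to \eqref{eq:pso} under the coupling
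\begin{equation}\label{eq:coupling}
\lambda_l=\frac{c_l}{2},\qquad \sigma_l=\frac{c_l}{2\sqrt3},\qquad l=1,2 .
\end{equation}

Write $|\cdot|$ for the Euclidean norm. For $Q\ge3$, define
\[
u:=\frac{(1,\dots,1)^\top}{\sqrt d},\qquad P:=\Id-uu^\top,\qquad A:=uu^\top+QP,\qquad \|x\|^2:=x^\top Ax .
\]
Then $A$ has condition number $Q$ and $|x|\le\|x\|\le\sqrt Q\,|x|$. We will use the ellipsoids
\[
E_0:=\{\|x\|\le2\},\qquad E_\pm:=\{\|x\mp8u\|\le1\},
\]
and the hitting time $\tau:=\min\{n: x_i^n\in E_0\text{ for some }i\}$.

\subsection{Known Guarantees under the Coupling}
For the regularized mean-field model, the first condition of \cite{HQR} combined with \eqref{eq:coupling} forces
\begin{equation}\label{eq:hkt}
c_2<\frac{\gamma^2}{K(8m+1)},\qquad c_1<\frac{2c_2}{3K-1}<\frac{c_2}{17},
\end{equation}
where $K\ge12$ depends on the objective, the initial law and the inverse temperature; see \cite[Section 4.1]{HKT}. We use \eqref{eq:hkt} only for comparison.

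\subsection{Noise in One Iteration}
Let $\F_n$ be generated by the initial data and the random matrices used before time $n$. When one particle is under discussion we drop its index, and a subscript $k$ denotes a coordinate. For $c_1+c_2>0$, set
\[
\lambda:=\frac{c_1+c_2}2,\qquad a^n:=\frac{c_1y^n+c_2\g^n}{c_1+c_2},\qquad s_k^n:=\frac{c_1|y_k^n-x_k^n|+c_2|\g_k^n-x_k^n|}2,
\]
and write $\eta^n:=v^{n+1}-mv^n=\lambda(a^n-x^n)+\zeta^n$. Given $\F_n$, the variables $\zeta_k^n$ are independent across coordinates and particles. Each is a sum of two independent centered uniform variables whose half-widths add up to $s_k^n$. Hence $\zeta_k^n$ is conditionally symmetric, and
\begin{equation}\label{eq:noise}
|\eta_k^n|\le2s_k^n,\qquad |\zeta_k^n|\le s_k^n,\qquad \E[(\zeta_k^n)^2\mid\F_n]\ge\tfrac16(s_k^n)^2 .
\end{equation}
If $s_k^n>0$, the conditional density of $x_k^{n+1}$ is at most $1/s_k^n$.

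\section{PSO Parameter Coupling on Three-Well Objectives}\label{sec3}

In this section we assume:
\begin{enumerate}
\item[(W)] $\{J\le4\}=E_-\cup E_0\cup E_+$, and the swarm starts at rest in $E_-\cup E_+$, with at least one particle in each of these two sets.
\end{enumerate}
An example is $J(x)=\min\{\|x\|^2,\ 3+\|x-8u\|^2,\ 3+\|x+8u\|^2\}$, which may be smoothed where $J>4$. It is a fixed function of $A^{1/2}x$, its Hessian in each well is $2A$, and its global minimizer lies in $E_0$. Define
\[
c^*(m,Q):=\frac{1-m}{Q}+\frac1{Q^2}.
\]

\begin{theorem}[Price of the Coupling]\label{thm:wells}
There is an absolute constant $C_0$ such that the following holds under \textup{(W)}, for all $m\in[0,1]$ and $2\le d\le Q/C_0$.
\begin{enumerate}[(a)]
\item For all $c_1,c_2\ge0$ and all $1\le T\le Q/C_0$,
\begin{equation}\label{eq:hit}
\PP(\tau\le T)\le NTQ\,e^{-d/C_0}.
\end{equation}
\item If $c_1+c_2\ge C_0\,c^*(m,Q)$, then \eqref{eq:hit} holds for all $T\ge1$.
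\item If $c_1\le c_2/17$ and $c_1+c_2=\varepsilon\,c^*(m,Q)$ with $0<\varepsilon\le1$, then $\PP(\tau>C_0Q/\varepsilon)\le C_0\sqrt\varepsilon$.
\item The uncoupled algorithm with $\lambda_2=1/2$ and $\lambda_1=\sigma_1=\sigma_2=0$ has $\tau=1$.
\end{enumerate}
\end{theorem}

If $d\ge4C_0\log(NQ)$, the right side of \eqref{eq:hit} is at most $e^{-d/(4C_0)}$ for every $T\le e^{d/(2C_0)}$, a range that includes $T\le Q$. The idea of the proof is that a displacement of order one, built from $\ell$ coupled steps, carries a noise of order at least $\ell^{-1/2}$, while the wells have width $Q^{-1/2}$. We must also show that updates of the best positions cannot cancel this noise.

\begin{proof}
For (d), a particle in the outer well not containing $\g^0$ moves to $(x^0+\g^0)/2$, and $\|x^0+\g^0\|\le2$. For the other parts we may assume $\lambda>0$, since otherwise nothing moves. In this proof, $C$ denotes absolute constants.

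Before time $\tau$, all best positions lie in $E_-\cup E_+$. Keep them at their values at time $\tau-1$ from time $\tau$ on. This does not change $\tau$, so we may assume that $y^n$ and $\g^n$ are adapted and lie in $E_-\cup E_+$ at all times.

Put $\phi_j:=\sum_{l=0}^{j-1}m^l$ and $\Omega_n:=\lambda\sum_{j=1}^n\phi_j$. The sequence $\phi_j$ is nondecreasing and concave with $\phi_0=0$, and $m^n\le1/(1+\gamma n)$. Hence, for $1\le j\le n$,
\begin{equation}\label{eq:phi}
\phi_j\ge\frac jn\phi_n,\qquad \frac n{1+\gamma n}\le\phi_n\le\min\Big\{n,\frac1\gamma\Big\},\qquad \lambda n\phi_n\le2\Omega_n,\qquad \Omega_{n+1}\le3\Omega_n .
\end{equation}
Let $\Phi_0=0$, $\Phi_1=1$ and $\Phi_{j+1}=(1+m-\lambda)\Phi_j-m\Phi_{j-1}$. With any time taken as the origin, variation of constants gives
\begin{align}
x^j&=x^0+m\phi_jv^0+\sum_{l=0}^{j-1}\phi_{j-l}\,\eta^l,\label{eq:free}\\
x^j&=p^j+\sum_{l=0}^{j-1}\Phi_{j-l}\,(\lambda a^l+\zeta^l),\label{eq:green}
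\end{align}
where $p^j$ is a deterministic linear function of $(x^0,v^0)$.

\medskip
\emph{Step 1: Normalization.} In Steps 1--5 we multiply all positions by $\sqrt d$ and bound $\PP(x^n\in E_0)$ for one particle and one time $n\ge1$. Set $\lambda_0:=10^{-7}$ and $\delta:=\lambda_0/128$, and take $C_0$ so large that $2\sqrt{d/Q}\le\delta^2$. The mean of the coordinates of a point lies in $[-2,2]$ on $E_0$ and in $\pm[7,9]$ on $E_\pm$. On all three sets $|Px|\le2\sqrt{d/Q}$, so each coordinate is within $\delta^2$ of the mean. In particular, the coordinates of best positions lie in $\mathcal A:=\{t:6\le|t|\le10\}$, and
\begin{equation}\label{eq:s}
\lambda\dist(x_k^j,\mathcal A)\le s_k^j\le\lambda(|x_k^j|+10).
\end{equation}

\medskip
\emph{Step 2: The case $\lambda\ge\lambda_0$.} Let $\mathcal T:=\delta^2\mathbb Z\cap[-10,10]$, and call a coordinate $k$ \emph{quiet} if $s_k^{n-1}\le\delta\lambda_0/2$. If $x^n\in E_0$, all its coordinates are within $2\delta^2$ of one $t\in\mathcal T$. Given $\F_{n-1}$ and $t$, a coordinate that is not quiet does this with probability at most $8\delta/\lambda_0=1/16$. So the event that $x^n\in E_0$ and at least $d/2$ coordinates are not quiet has probability at most $|\mathcal T|4^{-d}$.

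Now let $x^n\in E_0$ and let $k$ be quiet. Let $b$ be whichever of $y^{n-1},\g^{n-1}$ has the larger coefficient. That coefficient is at least $\lambda_0$, so $|x_k^{n-1}-b_k|\le\delta$. Hence $|x_k^{n-1}|\ge7-2\delta$, and $x_k^{n-1}$ is within $2\delta$ of a point $t\in\mathcal T$ that is the same for all quiet $k$. Also $|\eta_k^{n-1}|\le\delta$, and
\[
m(x_k^{n-2}-x_k^{n-1})=x_k^{n-1}-x_k^n+\eta_k^{n-1}.
\]
The right side has the sign of $x_k^{n-1}$ and modulus at least $5-4\delta$. This is impossible if $n=1$ or $m=0$. Otherwise it gives $|x_k^{n-2}|\ge11$, and so $s_k^{n-2}\ge\lambda_0$. Given $\F_{n-2}$ and $t$, the events $\{s_k^{n-2}\ge\lambda_0,\ |x_k^{n-1}-t|\le2\delta\}$ are independent and have probability at most $1/16$. A union bound over $t$ and over sets of at least $d/2$ coordinates yields
\begin{equation}\label{eq:large}
\PP(x^n\in E_0)\le|\mathcal T|\,(4^{-d}+2^d4^{-d})\le C2^{-d}.
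\end{equation}

\medskip
\emph{Step 3: Accumulated noise for $\lambda<\lambda_0$.} Let $\ell$ be the largest integer with $\Omega_\ell\le1/500$. By \eqref{eq:phi}, $\ell\ge102$ and $\Omega_\ell\ge1/1500$. Consider any window of $\ell$ iterations, with its times relabeled $0,\dots,\ell$. For $0\le j<\ell$ put $\omega_j:=\lambda\phi_{\ell-j}$, and let $W:=\sum_j\omega_j^2$. The Cauchy--Schwarz inequality and \eqref{eq:phi} give
\begin{equation}\label{eq:W}
\Omega_\ell^2\le\ell W\le2\Omega_\ell^2 .
\end{equation}
Let $f^j:=x^0+m\phi_jv^0$ be the free flight, and define
\[
B_k^2:=\frac1W\sum_{j<\ell}\omega_j^2(|f_k^j|+10)^2,\qquad e_k:=\max_{j\le\ell}|x_k^j-f_k^j|,\qquad \Gamma_k^2:=\sum_{j<\ell}(\phi_{\ell-j}s_k^j)^2 .
\]
Note that $B_k\ge10$ is known at the start of the window. By \eqref{eq:noise}, \eqref{eq:free} and \eqref{eq:s}, we have $e_k\le2\sum_j\omega_j(|f_k^j|+10+e_k)$. Therefore
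\begin{equation}\label{eq:e}
e_k\le4\sum_{j<\ell}\omega_j(|f_k^j|+10)\le4\sqrt{\ell W}\,B_k\le B_k/80 .
\end{equation}
We claim that
\begin{equation}\label{eq:Gamma}
\Gamma_k\le2B_k\sqrt W\quad\text{always},\qquad \Gamma_k\ge C^{-1}B_k\sqrt W\quad\text{if }x^\ell\in E_0 .
\end{equation}
Minkowski's inequality and \eqref{eq:s} give $(B_k-20-e_k)\sqrt W\le\Gamma_k\le(B_k+e_k)\sqrt W$. This proves the upper bound, and the lower bound when $B_k\ge40$.

Suppose $B_k<40$ and $x^\ell\in E_0$. Then $e_k\le1/2$ and $|f_k^\ell|\le7/2$. The indices $j\le\ell/2$ carry at least half of $W$, so one of them has $|f_k^j|\le\sqrt2B_k-10<47$. The free flight is monotone with nonincreasing speed. Hence $|f_k^j-f_k^\ell|\le102(\ell-j)/\ell$ for all $j\ge\ell/2$. For $\ell-j\le\ell/102$ we obtain $|x_k^j|\le5$, and so $s_k^j\ge\lambda$. By \eqref{eq:phi} and $\ell\ge102$,
\[
\Gamma_k^2\ge\lambda^2\sum_{1\le l\le\ell/102}\phi_l^2\ge C^{-1}\lambda^2\ell\phi_\ell^2\ge C^{-1}W,
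\]
which proves \eqref{eq:Gamma}.

In the first window of the run the particle starts at rest, so $B_k\le20$ and $e_k\le1/4$. Thus $x^n\notin E_0$ for $n\le\ell$. For $n>\ell$ we use the window ending at time $n$.

\medskip
\emph{Step 4: The noise cannot be cancelled.} The identity $\Phi_j=\phi_j-\lambda\sum_{l=1}^{j-1}\phi_{j-l}\Phi_l$ and induction give $\phi_j/2\le\Phi_j\le\phi_j$ for $j\le\ell$. With the filtration relabeled like the times, define
\[
M^j:=p^\ell+\sum_{l<j}\Phi_{\ell-l}\zeta^l,\qquad \nu_k:=\frac1{2B_k\sqrt W},\qquad \Pi_k^j:=\prod_{l<j}\E\big[\cos(\nu_k\Phi_{\ell-l}\zeta_k^l)\mid\F_l\big].
\]
Put $q_l:=\nu_k\Phi_{\ell-l}s_k^l$. By \eqref{eq:Gamma}, $\sum_lq_l^2\le1$ always, and $\sum_lq_l^2\ge C^{-1}$ if $x^\ell\in E_0$. By \eqref{eq:noise}, the $l$-th factor of $\Pi_k^j$ lies in $[1-q_l^2/2,\,1-q_l^2/18]$. Hence $\Pi_k^j\ge1/2$ always, and there is an absolute constant $\delta_1>0$ such that $1/\Pi_k^\ell\ge1+\delta_1$ if $x^\ell\in E_0$.

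For $t\in\R$, set
\[
Z_k^j:=3+\frac{\cos(\nu_k(M_k^j-t))}{\Pi_k^j}\ge1 .
\]
By the symmetry of $\zeta_k^l$, each $Z_k^j$ is a martingale in $j$. By conditional independence, so is $\prod_kZ_k^j$. Its expectation is at most $4^d$.

Suppose $x^\ell\in E_0$. By \eqref{eq:green}, $M^\ell=x^\ell-\sum_l\lambda\Phi_{\ell-l}a^l$, and the weights in this sum total at most $1/500$. So the coordinates of $M^\ell$ have mean in $[-3,3]$, and $|PM^\ell|\le3\sqrt{d/Q}$. Consequently some $t\in Q^{-1/2}\mathbb Z\cap[-4,4]$ satisfies $\sum_k(M_k^\ell-t)^2\le10d/Q$. For this $t$, put $\theta_k:=\nu_k(M_k^\ell-t)$. Then $Z_k^\ell\ge4+\delta_1-\theta_k^2$. The logarithm is $1$-Lipschitz on $[1,\infty)$, and $\nu_k^2\le C\ell$ by \eqref{eq:W}. Therefore
\[
\sum_k\log Z_k^\ell\ge d\log(4+\delta_1)-\sum_k\theta_k^2\ge d\Big(\log(4+\delta_1)-\frac{C\ell}Q\Big).
\]
There are at most $9\sqrt Q$ values of $t$. By Markov's inequality, there is an absolute constant $C_1$ such that, in the original time labels,
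\begin{equation}\label{eq:small}
\PP(x^n\in E_0)\le9\sqrt Q\,(1+\delta_1/4)^{-d/2}\qquad\text{whenever }\ell\le Q/C_1 .
\end{equation}

\medskip
\emph{Step 5: Proof of (a) and (b).} If $\lambda\ge\lambda_0$, we use \eqref{eq:large}. Let $\lambda<\lambda_0$. If $n\le Q/C_1$, then either $n\le\ell$ and $x^n\notin E_0$, or \eqref{eq:small} applies. Moreover, \eqref{eq:phi} and $\Omega_\ell\le1/500$ give $\lambda\le\gamma/\ell+1/\ell^2$. Thus $\ell>Q/C_1$ forces $c_1+c_2\le2C_1^2c^*(m,Q)$, and under the hypothesis of (b) with $C_0>2C_1^2$, the bound \eqref{eq:small} holds for all $n$. Summing over particles and times gives (a) and (b) for large $C_0$, since $Q\ge C_0$.

\medskip
\emph{Step 6: Proof of (c).} We return to the original scale. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the claim is trivial for large $C_0$. For a particle starting at rest, \eqref{eq:green} reads
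\[
x^n=\hat x^n+\sum_{l<n}\Phi_{n-l}\zeta^l,\qquad \hat x^n:=h_nx^0+\sum_{l<n}\lambda\Phi_{n-l}a^l,\qquad h_n:=1-\lambda\sum_{j=1}^n\Phi_j ,
\]
and $\Phi_{n+1}=m\Phi_n+h_n$. Let $n_*\ge2$ be the first $n$ with $h_n\le1/18$. By induction, $\phi_n/18\le\Phi_n\le\phi_n$ for $n\le n_*$. Hence $n_*$ is finite, $\Omega_{n_*-1}\le17$ and $\Omega_{n_*}\le51$. Put $\beta:=\lambda\phi_{n_*}$. By \eqref{eq:phi},
\[
\frac{\lambda n_*^2}{1+\gamma n_*}\le n_*\beta\le102,\qquad \beta\le\min\big\{\lambda/\gamma,\ \sqrt{102\lambda}\big\}.
\]
Since $2\lambda=\varepsilon c^*(m,Q)$, it follows that $n_*\le CQ/\varepsilon$ and $\beta\le11\sqrt\varepsilon/Q$. In particular $h_{n_*}\ge1/18-\beta\ge0$.

For $n\le n_*$, the point $\hat x^n$ therefore lies in the convex hull of $E_-\cup E_+$. On this hull $\sqrt Q|Px|\le1$, and its diameter is $18$. The recursion for $\hat x^n$ then shows that it moves by at most $18\beta$ per iteration. Since $n_*\beta\le102$, we can choose at most $C$ deterministic times, including $0$ and $n_*$, such that it moves by at most $2$ between consecutive ones.

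Take one particle from each outer well. They share the global best, so at time $n_*$ their points $\hat x^n$ are at distance at most $18(h_{n_*}+c_1/(c_1+c_2))\le2$. Initially their values of $\langle\hat x^n,u\rangle$ have opposite signs. Hence, at one of the chosen times, one of the two has $|\langle\hat x^n,u\rangle|\le1$, and thus $\|\hat x^n\|\le\sqrt2$.

Finally, let $V:=\max_{n\le n_*}\E|x^n-\hat x^n|^2<\infty$. We have $|\zeta^l|\le\lambda(18+|x^l-\hat x^l|)$ and $\sum_{j\le n_*}\lambda^2\Phi_j^2\le51\beta$. Orthogonality of the $\zeta^l$ gives $V\le102\beta(18^2+V)$, so $V\le C\beta$. Thus $\PP(\|x^n-\hat x^n\|>1/2)\le4QV\le C\sqrt\varepsilon$. As $\sqrt2+1/2<2$, a union bound over the two particles and the chosen times proves (c).
\end{proof}

\begin{remark}
The proof of (a) and (b) uses only that the two attractors are adapted and stay in $E_-\cup E_+$ before time $\tau$. It therefore also covers PSO with any neighborhood topology. It does not cover the weighted mean used in CBO, which can itself lie between the wells.
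\end{remark}

\section{PSO Parameter Coupling on Strongly Convex Objectives}\label{sec4}

On a convex objective the swarm can follow the valley by small improvements, so a different argument is needed. We show that an improvement by a random step of length $h$ rarely gains much less than $Qh^2$. The total gain is at most $J(\g^0)$, and this limits how far the global best can travel.

Throughout this section $d\ge3$ and $m\in(0,1)$. Let $\mathcal J$ be the class of $J\in\mathcal C^2(\R^d)$ with $\min J=0$ and
\[
(2-m)A\preceq\nabla^2J\preceq(2+m)A .
\]
It contains $\|x\|^2$. Its members satisfy $A\preceq\nabla^2J\preceq3A$, so their condition number is at most $3Q$.

\subsection{Probability of a Small Gain}

\begin{lemma}\label{lem:shell}
Let $F\in\mathcal C^2(\R^d)$ with $\nabla^2F\succeq A$. Let $\xi$ be a random vector with independent coordinates, and let $I=I(\xi)\in\R^d$ satisfy $|I_k|\le b_k$ for constants $b_k\ge0$. Let $L_k\in[1,\infty]$, and suppose that $\xi_k$ has a density bounded by $L_k/b_k$ whenever $b_k>0$ and $L_k<\infty$. For $H\in\R$ and $t,h>0$, set
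\[
\mathcal E:=\{H-t\le F(\xi)\le H,\ |I|\ge h\},\qquad \mathcal E':=\mathcal E\cap\big\{\langle\nabla F(\xi),I\rangle\ge\tfrac12\|I\|^2-\tfrac1{10}Q|I|^2\big\}.
\]
Then, with $\Lambda_1:=\max_kL_k$, $\Lambda_2:=\max_{j\ne k}L_jL_k$ and $C=C(d)$,
\[
\PP(\mathcal E)\le C\Lambda_1\sqrt{\frac t{Qh^2}},\qquad \PP(\mathcal E')\le C\Lambda_2\,\frac t{Qh^2}.
\]
\end{lemma}

\begin{proof}
A vector $w$ with at most two nonzero coordinates has $\langle w,u\rangle^2\le\frac23|w|^2$, and so $\|w\|^2\ge Q|w|^2/3$. Restrict $F$ to a line or plane parallel to the coordinate axes. Its radial derivative at distance $r$ from the minimizer of the restriction is at least $Qr/3$. Each ray from that point therefore meets $\Sigma:=\{H-t\le F\le H\}$ in an interval $[r_1,r_2]$ with $r_2^2-r_1^2\le6t/Q$, or not at all. Thus $\Sigma$ has length at most $2\sqrt{6t/Q}$ on each such line, and area at most $6\pi t/Q$ on each such plane. By convexity, for $g>0$ the set $\Sigma\cap\{|\partial_kF|\ge g\}$ has length at most $2t/g$ on each line in direction $k$.

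Order the coordinates so that $b_1\ge b_2\ge\cdots$. We may assume $b_1\ge h/\sqrt d$, since otherwise $\mathcal E$ is empty. Integrating over $\xi_1$ gives the first bound. If $b_2\ge h/(4\sqrt d)$, integrating over $(\xi_1,\xi_2)$ gives the second.

Otherwise, on $\mathcal E$ the vector $(I_2,\dots,I_d)$ has norm at most $|I|/4$. Then $|\langle I,u\rangle|\le(3^{-1/2}+\frac14)|I|$, so $\|I\|^2\ge\frac3{10}Q|I|^2$. On $\mathcal E'$ we obtain $\langle\nabla F(\xi),I\rangle\ge Qh^2/20$. Hence $b_k|\partial_kF(\xi)|\ge Qh^2/(20d)$ for some $k$. For each $k$, integrating over $\xi_k$ bounds the probability of this and $\xi\in\Sigma$ by $40dL_kt/(Qh^2)$.
\end{proof}

\subsection{Speed of the Global Best}
Write $\Delta^n:=\g^n-\g^{n-1}$, and recall that $\phi_j=\sum_{l<j}m^l$.

\begin{proposition}\label{prop:speed}
Let $J\in\mathcal J$, $c_1\ge0$ and $c_2\ge\underline c>0$. Let $T\ge1$ be an integer with $\vartheta:=N^2T\log^3Q/Q\le1$. There is $C=C(d,m,\underline c)$ with the following properties.
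\begin{enumerate}[(a)]
\item If the swarm starts at rest, then $\E\big[\sum_{n=1}^T|\Delta^n|\bigm|\F_0\big]\le C\vartheta^{1/3}\sqrt{J(\g^0)}$.
\item For any initial data and any $n_0\ge0$, let $\mathcal R:=\{\g^{n_0+2}+m\phi_j\Delta^{n_0+2}:j\ge0\}$. Then
\[
\E\Big[\max_{n_0+2\le n\le n_0+T}\dist(\g^n,\mathcal R)\Bigm|\F_{n_0}\Big]\le C\vartheta^{1/3}\sqrt{J(\g^{n_0})},
\]
where the distance is Euclidean and an empty maximum is $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove (b) and indicate the changes for (a) at the end. All expectations are conditional on $\F_{n_0}$. Put $r:=\sqrt{J(\g^{n_0})}$, which we may assume positive, and $\rho:=r\vartheta^{-1/3}\ge r$.

\medskip
\emph{Step 1: Innovations.} Put $z^n:=\g^n+m\Delta^n$, and for a given particle $w^n:=x^n-\g^n$. Its \emph{innovation} at time $n+1$ is
\begin{equation}\label{eq:innov}
x^{n+1}-z^n=(1+m)w^n-mw^{n-1}+\eta^n .
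\end{equation}
The particle \emph{improves} at time $n+1$ if $J(x^{n+1})<J(\g^n)$. It is the \emph{leader} at time $n\ge1$ if the global best was replaced by its position at that time, and a \emph{follower} otherwise. Among the particles that improve at time $n+1$, let $D^{n+1}$ be the largest value of $|x^{n+1}-\g^n|$ and $U^{n+1}$ the largest value of $|x^{n+1}-z^n|$. Let $\Uf^{n+1}$ be the latter maximum restricted to followers at time $n$. Then
\begin{equation}\label{eq:D}
|\Delta^n|\le D^n,\qquad D^{n+1}\le mD^n+U^{n+1}.
\end{equation}
The set $\{J\le r^2\}$ has diameter at most $3r$, so $D^n\le3r$ and $U^{n+1}\le6r$ for $n>n_0$.

Call an improvement \emph{cheap} if $J(\g^n)-J(x^{n+1})\le\rho|x^{n+1}-z^n|$. Any other improvement has innovation of norm at most $G^{n+1}/\rho$, where $G^{n+1}:=J(\g^n)-J(\g^{n+1})$. We will also use that $J(\g^n)\le J(\g^{n-1})$ and Taylor's theorem at $\g^n$ give
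\begin{equation}\label{eq:taylor}
\langle\nabla J(\g^n),\Delta^n\rangle\le\tfrac32Q|\Delta^n|^2,\qquad J(z^n)\le J(\g^n)+3Q|\Delta^n|^2 .
\end{equation}

\medskip
\emph{Step 2: Followers.} Fix a particle and $n\ge n_0+1$. Given $\F_n$, we apply Lemma~\ref{lem:shell} with $F=J$, $H=J(\g^n)$, $\xi=x^{n+1}$ and $I=\xi-z^n$. By \eqref{eq:noise}, \eqref{eq:innov} and $s_k^n\ge c_2|w_k^n|/2$, we may take
\[
b_k=\Big(2+\frac4{c_2}\Big)s_k^n+|w_k^{n-1}|,\qquad L_k=2+\frac4{c_2}+\frac{2|w_k^{n-1}|}{c_2|w_k^n|},
\]
with $0/0=0$. A cheap improvement with $h\le|I|<2h$ belongs to $\mathcal E$ with $t=2\rho h$. On that event, strong convexity and \eqref{eq:taylor} give
\[
\langle\nabla J(\xi),I\rangle\ge\tfrac12\|I\|^2+J(\xi)-J(z^n)\ge\tfrac12\|I\|^2-\rho|I|-3Q|\Delta^n|^2 .
\]
So it belongs to $\mathcal E'$ if $h\ge\max\{20\rho/Q,\,100|\Delta^n|\}$. Only $h\le6r$ occurs, and then $t/(Qh^2)\ge1/(3Q)$. Since probabilities are at most $1$, both bounds of the lemma remain valid with each $L_k$ replaced by $\min\{L_k,Q\}$, and we make this replacement.

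Let $X$ equal $|I|$ on a cheap improvement and $0$ otherwise. We sum over the $O(\log Q)$ values $h=2^j\cdot20\rho/Q\le6r$, $j\ge0$. We use the first bound of the lemma when $h<100|\Delta^n|$, where the sum is geometric, and the second bound otherwise. This gives
\begin{equation}\label{eq:X}
\E[X\mid\F_n]\le C\Lambda_2\frac{\rho\log Q}Q+C\Lambda_1\sqrt{\frac{\rho|\Delta^n|}Q}.
\end{equation}

Let $\tilde y$ be the global best at time $n$ computed without this particle's new position. Then $|\tilde y-\g^{n-1}|\le D^n$. If the particle is a follower at time $n$, we may replace $\g^n$ by $\tilde y$ on the right side of \eqref{eq:X}. Condition on $\F_{n-1}$ and on the other particles' positions at time $n$. This fixes $\tilde y$, and the $x_k^n$ remain independent, with densities at most $1/(c_2|w_k^{n-1}|)$ whenever $w_k^{n-1}\ne0$. Hence the ratios $|w_k^{n-1}|/|x_k^n-\tilde y_k|$ are independent and exceed $q>0$ with probability at most $2/(c_2q)$. The truncated $\Lambda_1$ and $\Lambda_2$ thus have conditional means at most $C\log Q$ and $C\log^2Q$. Summing over particles and using Jensen's inequality,
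\begin{equation}\label{eq:follow}
\E\Uf^{n+1}\le\frac{\E G^{n+1}}\rho+CN\bigg(\frac{\rho\log^3Q}Q+\log Q\,\sqrt{\frac{\rho\,\E D^n}Q}\bigg).
\end{equation}

\medskip
\emph{Step 3: The leader.} Let $n\ge n_0+2$. A leader at time $n$ has $x^n=y^n=\g^n$. Its next step is deterministic, with innovation $-mw^{n-1}$, so we use the noise of the previous step. Fix a particle, condition on $\F_{n-1}$, and set
\[
\xi:=v^n,\qquad I:=-w^{n-1},\qquad h:=|I|,\qquad F(\xi):=\frac{J(x^{n-1}+(1+m)\xi)-J(x^{n-1}+\xi)}m .
\]
Then $m\nabla^2F\succeq((1+m)^2(2-m)-(2+m))A=(2m-m^3)A\succeq mA$. So Lemma~\ref{lem:shell} applies with $b_k=|w_k^{n-1}|$ and $L_k=\max\{1,1/c_2\}$.

Suppose that the particle is the leader at time $n$ and improves cheaply at time $n+1$. Then $-\rho h\le F(\xi)\le0$ and $\xi-I=\Delta^n$. We bound the contribution of its innovation, of norm $mh\le h$, in four cases.
\begin{enumerate}[(i)]
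\item If $h<20\rho/Q$, the contribution is at most $20\rho/Q$.
\item If $0<h\le200D^{n-1}$, the first bound of the lemma makes the conditional expected contribution at most $C\sqrt{\rho D^{n-1}/Q}$.
\item Suppose $h\ge20\rho/Q$ and $|\Delta^n|\le h/100$. By convexity and \eqref{eq:taylor},
\begin{align*}
F(\Delta^n)&\le\langle\nabla J(\g^n+w^{n-1}+m\Delta^n),\Delta^n\rangle\\
&\le\tfrac32Q|\Delta^n|^2+3Q(h+|\Delta^n|)|\Delta^n|\le Qh^2/20 .
\end{align*}
Since $\langle\nabla F(\xi),I\rangle\ge\frac12\|I\|^2+F(\xi)-F(\Delta^n)$, the event $\mathcal E'$ occurs. The expected contribution is at most $C\rho/Q$.
\item In the remaining case, $h>0$, $h>200D^{n-1}$ and $h<100|\Delta^n|$. As $w^{n-1}\ne0$, the particle was a follower at time $n-1$. Hence $|\Delta^n|\le D^{n-1}+\Uf^n$, and so $h\le200\Uf^n$.
\end{enumerate}
There is at most one leader at each time, so
\begin{equation}\label{eq:lead}
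\E U^{n+1}\le\E\Uf^{n+1}+200\,\E\Uf^n+\frac{\E G^{n+1}}\rho+CN\bigg(\frac\rho Q+\sqrt{\frac{\rho\,\E D^{n-1}}Q}\bigg).
\end{equation}

\medskip
\emph{Step 4: Summation.} Let $S:=\sum_{n=n_0+3}^{n_0+T}U^n$, which is bounded. The gains $G^n$ after time $n_0$ total at most $r^2$, and \eqref{eq:D} gives $\sum_{n=n_0+1}^{n_0+T}D^n\le C(r+S)$. From \eqref{eq:follow}, \eqref{eq:lead} and the Cauchy--Schwarz inequality,
\[
\E S\le C\Big(\frac{r^2}\rho+\rho\vartheta+\sqrt{\rho\vartheta\,(r+\E S)}\Big)\le C\vartheta^{1/3}\big(r+\sqrt{r\,\E S}\big).
\]
Hence $\E S\le C\vartheta^{1/3}r$. Now $\Delta^{n+1}$ differs from $\chi^{n+1}m\Delta^n$ by at most $U^{n+1}$, where $\chi^{n+1}\in\{0,1\}$ indicates whether some particle improves. Iterating from time $n_0+2$, the increments differ by a total of at most $S/(1-m)$ from a sequence that equals $m^j\Delta^{n_0+2}$ until the first failure to improve, and is zero afterwards. This proves (b).

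For (a), take $n_0=0$ and $D^0=0$, and regard all particles as followers at time $0$. Since $w^{-1}=w^0$, we have $L_k\le2+6/c_2$ at $n=0$, so \eqref{eq:follow} holds there without averaging. Then \eqref{eq:lead} holds for $n\ge1$, and $U^1=\Uf^1$. Step 4 applies to $S=\sum_{n=1}^TU^n$, and \eqref{eq:D} gives $\sum_{n=1}^T|\Delta^n|\le S/(1-m)$.
\end{proof}

\subsection{Proof of the Lower Bounds}
We first treat one quadratic, with a bound that is uniform in the coefficients. The restriction $c_1\le c_2$ includes the range \eqref{eq:hkt} and the customary choice $c_1=c_2$.

\begin{theorem}[Rotated Ellipsoid]\label{thm:quadratic}
Let $3\le d\le Q$, $m\in(0,1)$ and $J(x)=\|x\|^2$, and start the swarm at rest in $E_+$. There is $C=C(d,m)$ such that, for all $0\le c_1\le c_2$ and all integers $N,T\ge1$,
\[
\PP\big(J(\g^T)\le4\big)\le C\Big(\frac{N^2T\log^3Q}Q\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
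We may assume $\vartheta\le1$. Put $\mu:=\sqrt m$. We have $J(\g^0)\le81$, and the global best must travel a distance at least $5$ to reach $E_0$. If $c_2\ge(1-\mu)^2/2$, apply Proposition~\ref{prop:speed}(a) and Markov's inequality.

Otherwise $c_1+c_2\le(1-\mu)^2$. In each coordinate, $\eta_k^n=\psi(b-x_k^n)$ for some $\psi\in[0,(1-\mu)^2]$ and some $b$ between $y_k^n$ and $\g_k^n$. With $q^n:=(x_k^n-\mu x_k^{n-1})/(1-\mu)$, we have $q^0=x_k^0$ and
\[
q^{n+1}=\mu q^n+\frac{(1-\mu)^2-\psi}{1-\mu}\,x_k^n+\frac\psi{1-\mu}\,b,\qquad x_k^{n+1}=\mu x_k^n+(1-\mu)q^{n+1}.
\]
Both are convex combinations. All initial coordinates are at least $7/\sqrt d-1/\sqrt Q\ge6/\sqrt d$, so by induction this holds at all times. Then $\langle x_i^n,u\rangle\ge6$, and $E_0$ is never reached.
\end{proof}

\begin{remark}
The coupling is again responsible. Take independent uniform initial positions in $E_+$, and the uncoupled parameters $\lambda_2=8$, $\lambda_1=\sigma_1=\sigma_2=0$. Then $x_i^1=8(\g^0-7u)-7(x_i^0-8u)$, which lies in $E_0$ if $\|\g^0-7u\|\le1/8$ and $\|x_i^0-8u\|\le1/7$. The probability that this holds for some $i$ does not depend on $Q$. It tends to $1$ as $N\to\infty$, because $7u$ is the unique minimizer of $J$ on $E_+$.
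\end{remark}

We now allow any initialization and any accuracy.

\begin{theorem}[Worst-Case Complexity for Any Initial Law]\label{thm:worst}
Fix $d\ge3$, $N\ge1$, $m\in(0,1)$ and $c_2>0$. There is $C=C(d,N,m,c_2)$ with the following property. For every $Q\ge3$, $\varepsilon\in(0,1)$, $c_1\ge0$ and every joint law of the initial positions and velocities, there is $J\in\mathcal J\cap\mathcal C^\infty$, with minimizer in the unit ball, such that
\[
\PP\big(J(\g^T)<\varepsilon\big)\le2\varepsilon^{1/C}\qquad\text{for all }T\le\frac{Q\log(1/\varepsilon)}{C\log^3Q}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: A random objective.} Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $t\in[0,1]$, put
\[
\Psi_t(x):=\chi(\|x\|^2)\big(\|x-tu\|^2-\|x\|^2\big)=\chi(\|x\|^2)\big(t^2-2t\langle x,u\rangle\big).
\]
As a function of $A^{1/2}x$, this does not depend on $Q$. Its Hessian in that variable is $O(t)$, and vanishes unless $1/2<\|x\|<1$. Choose $t_*=t_*(m)\le1/4$ such that $-mA\preceq\nabla^2\Psi_t\preceq mA$ for $t\le t_*$.

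Let $\theta\in(0,1/4]$ and an integer $j_*\ge0$ be chosen below. Let $t_0,\dots,t_{j_*-1}$ be uniform on $[0,t_*]$, independent of each other, of the initial data and of the random matrices. Define
\begin{gather*}
r_j:=\theta^j,\qquad p_0:=0,\qquad p_{j+1}:=p_j+r_jt_ju,\qquad \mathcal B_j:=\{\|x-p_j\|<r_j\},\\
J_j(x):=\|x\|^2+\sum_{l<j}r_l^2\,\Psi_{t_l}\Big(\frac{x-p_l}{r_l}\Big),\qquad J:=J_{j_*}.
\end{gather*}
We have $\mathcal B_{j+1}\subset\{\|x-p_j\|<r_j/2\}$. Hence at each point at most one perturbation has a nonzero Hessian, and by induction $J_j=\|x-p_j\|^2$ on the closure of $\mathcal B_j$. So $J\in\mathcal J$, with minimizer $p_{j_*}$ and $|p_{j_*}|\le1/3$. Outside $\mathcal B_j$ we have $J=J_j$. In particular $J=r_j^2$ on $\partial\mathcal B_j$, and strict convexity gives $\mathcal B_j=\{J<r_j^2\}$.

Let $\tau_j$ be the first time a particle lies in $\mathcal B_j$. The positions up to time $\tau_j$, and the best positions before that time, are the same for $J$ and for $J_j$. Let $\mathcal G_j$ be generated by $t_0,\dots,t_{j-1}$, the initial data, $\tau_j$, and the random matrices used before time $\tau_j$. These $\sigma$-fields increase with $j$. On $\{\tau_j=n_0\}$ and given $\mathcal G_j$, the variables $t_j,t_{j+1},\dots$ and the unused matrices are independent and have their original laws.

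\medskip
\emph{Step 2: Momentum misses the next level.} Work on $\{\tau_j=n_0\}$, and condition on $\mathcal G_j$ and on all random matrices. Whatever the values of $t_j,t_{j+1},\dots$, there are at most $N$ candidates for $\g^{n_0}$. Each personal-best update has two outcomes. So each candidate for $\g^{n_0}$ gives at most $2N+1$ candidates for $\g^{n_0+1}$, and each resulting pair gives at most $4N+1$ candidates for $\g^{n_0+2}$. Also $|\Delta^{n_0+2}|\le2r_j$, and we discard the candidates that violate this.

Thus the set $\mathcal R$ of Proposition~\ref{prop:speed}(b) belongs to a list of at most $15N^3$ sets, and the list does not depend on $t_j$. Each set in the list is a geometrically convergent sequence, covered by $C(m)\log(1/\theta)$ Euclidean balls of radius $r_{j+1}$. The point $p_{j+1}$ is within $3r_{j+1}$ of a given center with probability at most $6\theta/t_*$. We can therefore fix $\theta=\theta(m,N)$ so small that
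\begin{equation}\label{eq:miss}
\PP\big(\dist(p_{j+1},\mathcal R)\le2r_{j+1}\mid\mathcal G_j\big)\le1/4 .
\end{equation}

\medskip
\emph{Step 3: Each level is slow.} Let $T_0:=Q/(C'\log^3Q)$, with $C'=C'(d,N,m,c_2)$ large. Apply Proposition~\ref{prop:speed}(b) for each fixed $J$. Since $J(\g^{n_0})<r_j^2$, Markov's inequality shows that
\[
\dist(\g^n,\mathcal R)\le r_{j+1}\qquad\text{for }n_0+2\le n\le n_0+\max\{T_0,2\}
\]
with conditional probability at least $3/4$; this is trivial if $T_0<3$. If this holds and $\tau_{j+1}\le n_0+T_0$, then $\g^n\in\mathcal B_{j+1}$ at $n=\max\{\tau_{j+1},n_0+2\}$, so the event in \eqref{eq:miss} occurs. Hence the event
\[
\mathcal S_j:=\{\tau_j=\infty\}\cup\{\tau_{j+1}>\tau_j+T_0\}\in\mathcal G_{j+1}
\]
satisfies $\PP(\mathcal S_j\mid\mathcal G_j)\ge1/2$.

\medskip
\emph{Step 4: Conclusion.} If $\tau_{j_*}\le T_0j_*/4$, at most $j_*/4$ of the events $\mathcal S_j$ occur. By the Azuma--Hoeffding inequality, this has probability at most $e^{-j_*/8}$. Therefore some deterministic choice of $t_0,\dots,t_{j_*-1}$ has $\PP(\tau_{j_*}\le T_0j_*/4)\le e^{-j_*/8}$. Take $j_*:=\lfloor\log(1/\varepsilon)/(2\log(1/\theta))\rfloor$, so that $J(\g^T)<\varepsilon$ implies $\tau_{j_*}\le T$. If $j_*\ge1$, then $j_*\ge\log(1/\varepsilon)/(4\log(1/\theta))$ and the claim follows. If $j_*=0$, then $\varepsilon>\theta^2$, and $2\varepsilon^{1/C}\ge1$ for large $C$.
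\end{proof}

\section{Tradeoff and Gap Analysis}\label{sec5}

Under \eqref{eq:coupling}, a particle can reduce its noise relative to its displacement only by taking many small steps. Table~\ref{tab} records the resulting tradeoff.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Largest usable $c_1+c_2$ & Fewest iterations to reach $E_0$\\
\hline
PSO, $1-m\ge1/Q$ & $\Theta((1-m)/Q)$ & $\Theta(Q)$\\
PSO, $1-m\le1/Q$ & $\Theta(1/Q^2)$ & $\Theta(Q)$\\
Uncoupled & not applicable & $1$\\
\hline
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:wells} under (W), for $4C_0\log(NQ)\le d\le Q/C_0$ and success probability $1/2$. ``Usable'' means that $E_0$ is reached within $e^{d/(2C_0)}$ iterations.}
\label{tab}
\end{table}

\textbf{Inertia limit ($m$).} The sufficient range \eqref{eq:hkt} shrinks like $(1-m)^2$. For classical PSO on three-well objectives, the usable range shrinks like $(1-m)/Q$ until it reaches $1/Q^2$. A global guarantee with cost polynomial in $d$ and $Q$ that covers these examples must therefore require small coefficients, and must allow order $Q$ iterations. The two ranges concern different models and different goals. Our results do not show that \eqref{eq:hkt} is necessary for consensus in the regularized mean-field model.

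\textbf{Conditioning ($Q$).} For fixed parameters with $m\in(0,1)$, $c_2>0$ and $d\ge3$, Theorem~\ref{thm:worst} limits any linear convergence rate valid over $\mathcal J$ to $O(\log^3Q/Q)$ per iteration. Up to the logarithms, this is the rate of plain gradient descent. The orientation of the valley matters, because \eqref{eq:pso} commutes with diagonal rescalings of the coordinates.

\textbf{Remaining gaps.} The constant $C_0$ is very large, so Theorem~\ref{thm:wells} is an asymptotic statement and gives no numerical prediction in moderate dimension. In Section~\ref{sec4} we prove no matching upper bound, we do not claim that the factors $N^2$ and $\log^3Q$ are needed, and we do not treat $d=2$ or $m\in\{0,1\}$. Time-dependent parameters and velocity clamping are not covered.

\section{Conclusion}\label{sec6}

The drift-diffusion coupling limits the classical PSO algorithm, and not only the known proofs about it. On stretched three-well objectives with $C\log(NQ)\le d\le Q/C$, it raises the time to reach the global basin from one iteration to $\Theta(Q)$, even for the best constant parameters. For a fixed swarm with $m\in(0,1)$, $c_2>0$ and $d\ge3$, a lower bound of the same order up to logarithms holds on smooth strongly convex objectives, whatever the initial law.

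Two questions remain. The first is whether the strongly convex bound persists when $m$ tends to $1$ with $Q$, as it does in accelerated gradient methods. The second is whether a schedule of coupled coefficients can reach the middle well in $o(Q)$ iterations.

\end{document}
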